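# Policy Search via Relabelled Temporal Differences: Minimax Rates Beyond Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) tunes a policy from its returns, at a cost that grows exponentially with the number $d_\theta$ of parameters. Lederer et al. (2026) proposed to learn a smooth value function $V(s,\theta)$ from temporal differences instead, but their guarantee does not improve on black-box BO. We determine how much the temporal structure is worth. Suppose that $V$ has smoothness $\nu$ and that the parameters can move the action in every direction. Dynamics and rewards may be discontinuous. With state dimension $d_s$ and action dimension $d_a$, the minimax number of episodes for finding an $\epsilon$-optimal parameter is
$$\tilde\Theta\big(\epsilon^{-2-\min\{d_\theta,\;d_s+d_a\}/\nu}\big),$$
whereas learning from returns takes $\tilde\Theta(\epsilon^{-2-d_\theta/\nu})$ episodes. The episode count of our algorithm is only quadratic in $d_\theta$. The algorithm changes parameters within an episode, and we prove that this is necessary in general. We also derive cumulative regret bounds whose exponents are free of $d_\theta$. For $\nu\le1$ and $d_\theta\ge d_s+d_a$, the regret exponent is optimal.

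## 1. Introduction

Policy search selects the best controller from a parameterized family. BO treats this as noisy global optimization of the return (Srinivas et al., 2012). It needs no model of the system, but a function of smoothness $\nu$ in $d_\theta$ variables takes about $\epsilon^{-2-d_\theta/\nu}$ noisy evaluations to optimize (Scarlett et al., 2017). This confines the approach to small controllers.

A roll-out contains more than its return. Lederer et al. (2026) therefore place a Gaussian process prior on $V(s,\theta)$ and condition it on temporal differences. Their experiments show gains over black-box BO, but their regret bound does not explain these gains. For a Matérn kernel, with the information gain estimate of Vakili et al. (2021), that bound is sublinear only if $d_s+d_\theta<2\nu$. They name high-dimensional problems as the main direction for future work.

Two questions thus remain. Does temporal structure provably help when only the value function is regular? Can it remove the exponential dependence on $d_\theta$?

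**Contributions:** We answer both questions affirmatively.

- **Minimax sample complexity:** We estimate the returns of all parameters simultaneously from $\tilde O(d_\theta^2\epsilon^{-2-(d_s+d_a)/\nu})$ episodes, for every $\nu>0$. No simulator, coverage condition or regularity of the dynamics is needed.
- **Regret bounds:** We obtain sublinear regret for every $\nu$, with an exponent independent of $d_\theta$. If $\nu>d_s+d_a/2$, such a bound also holds with one parameter per episode, as in the original protocol.
- **Lower bounds:** For $d_\theta\ge d_s+d_a$, our sample complexity exponent is optimal. Every method that learns from returns pays for all $d_\theta$ dimensions. Methods that see whole trajectories but keep the parameter fixed cannot always attain the optimal rate.

Section 2 states the problem, and Section 3 presents the method and its guarantees. Section 4 discusses earlier work, and Section 5 concludes. All proofs are in the appendix.

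## 2. Problem Statement

Consider the system $s_{t+1}\sim p(\cdot|s_t,a_t)$, $s_0\sim\rho$, with states in $\mathcal S=[0,1]^{d_s}$ and actions in $\mathcal A=[-B,B]^{d_a}$, where $B\ge3$. The kernel $p$ and the reward $r:\mathcal S\times\mathcal A\to[0,1]$ are unknown and merely measurable. The distribution $\rho$, the discount $\gamma\in(0,1)$ and the policy $\pi(s,\theta)$ are known. Let
$$V(s,\theta)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr(s_t,\pi(s_t,\theta))\,\Big|\,s_0=s\Big],\qquad J(\theta)=\mathbb E_{s\sim\rho}V(s,\theta).$$
We seek $J^*=\max_\Theta J$, where $\Theta$ is the closed Euclidean unit ball of $\mathbb R^{d_\theta}$. Parameters in the slightly larger ball $\Theta^+$ of radius $1+1/B$ may be executed. We abbreviate
$$x=(s,a),\quad \mathcal X=\mathcal S\times\mathcal A,\quad d=d_s+d_a,\quad D=2d_s+d_a,\quad H=1/(1-\gamma).$$

For $\nu>0$, put $k=\lceil\nu\rceil-1$. The norm $\|f\|_{C^\nu}$ is the least common bound on the derivatives of orders $0,\dots,k$ and on the $(\nu-k)$-Hölder constant of the $k$-th derivative, all in operator norm.

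**Assumption 2.1.** On $\mathcal S\times\Theta^+$, we have $\|V\|_{C^\nu}\le B$.

Lederer et al. assume a bounded norm in a reproducing kernel Hilbert space (RKHS). For a Matérn kernel of non-integer smoothness $\nu$ on $\mathcal S\times\Theta^+$, this implies Assumption 2.1 by Sobolev embedding. Nothing is assumed about action-value functions or the optimal value function.

**Assumption 2.2.** On $\mathcal S\times\Theta^+$, the derivatives of $\pi$ of orders $0,\dots,\lceil\nu\rceil+1$ are continuous and bounded by $B$. Moreover, $\Phi=\partial_\theta\pi$ satisfies $\Phi\Phi^\top\succeq B^{-2}I$.

This condition is an addition to the setting of Lederer et al. It concerns only the policy, which the designer chooses. Every smooth policy with an adjustable output offset satisfies it for some $B$. Examples are affine feedback and smooth neural networks with an output bias.

Every episode starts from $\rho$. We distinguish three kinds of learners.

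- A *return-only* learner executes one parameter per episode and sees the initial state and the rewards. This includes black-box BO.
- A *fixed-parameter* learner executes one parameter per episode and sees the trajectory. This includes the method of Lederer et al.
- A *switching* learner may also change the parameter during an episode.

The regret is $R_N=\sum_{n=1}^N(J^*-J_n)$, where $J_n$ is the expected discounted return of the behavior used in episode $n$.

In upper bounds, $C$ denotes constants depending on $d_s,d_a,\nu,B,\gamma$, but not on $d_\theta$. The notation $\tilde O$ hides such constants and polylogarithmic factors.

## 3. Policy Search with Relabelled Temporal Differences

Section 3.1 shows how one transition informs many distant parameters. Section 3.2 constructs an interpolation rule that can be iterated along a trajectory. Section 3.3 combines the two into an algorithm. Upper and lower bounds follow in Sections 3.4 and 3.5.

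### 3.1. Relabelling Transitions

A transition from $(s,a)$ is valid data for every parameter that chooses $a$ in $s$. Parameters that nearly do so can be corrected.

**Proposition 3.1.** *Let $\varrho=1/(4B^3)$. There is a known map $\vartheta(x,\theta)\in\Theta^+$, defined for $\|\theta\|\le1+1/(2B)$ and $\|a-\pi(s,\theta)\|\le\varrho$, such that*
$$\pi(s,\vartheta(x,\theta))=a,\qquad\|\vartheta(x,\theta)-\theta\|\le2B\|a-\pi(s,\theta)\|.$$
*Its derivatives in $x$ up to order $\lceil\nu\rceil$ are bounded by $C$.*

Consequently, $U_\theta(x)=V(s,\vartheta(x,\theta))$ has $C^\nu$ norm at most $C$ on convex subsets of its domain. It equals $V(s,\theta)$ when $a=\pi(s,\theta)$, and
$$U_\theta(x)=r(x)+\gamma\,\mathbb E\big[V(s^+,\vartheta(x,\theta))\mid x\big].\tag{1}$$
The function $U_\theta$ has only $d$ arguments.

Two obstacles remain. Higher-order interpolation needs signed weights, which can amplify errors at every time step. Also, nearby pairs $x$ may have unrelated successors. A borrowed transition can therefore lead to a state that $\theta$ never visits and at which its action has never been tried.

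### 3.2. Stable Interpolation

For an accuracy $\epsilon\in(0,1/2]$, set
$$T=\max\{2,\lceil H\log(H/\epsilon)\rceil\},\qquad\eta=1/T,\qquad h=\min\{\epsilon^{1/\nu},\,1/(8B^4T)\}.$$
Split $\mathcal X$ into at most $Ch^{-d}$ boxes of diameter at most $h$.

We refine these boxes using $n$ pilot points with empirical distribution $\kappa$. The result consists of a remainder cell $e_0$, which contains no pilot point, and of *regular cells*. Regular cells are arranged in *groups*. Each group lies in one box and contains a pilot point. For $x$ in the regular cell $e(x)$ of group $G$, let
$$\mathsf K(x,e)=(1-\eta)\mathbf 1\{e=e(x)\}+\eta\,\kappa(e\mid G).$$
For $x\in e_0$, let $\mathsf K(x,e_0)=1$. This Markov kernel preserves the cell probabilities under $\kappa$.

**Proposition 3.2.** *The partition can be chosen with at most $M$ cells, where $M=\tilde O(\epsilon^{-d/\nu}\log(2n))$ is deterministic, such that the following hold.*

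*(a) For any probability measures $\sigma_e$ on the regular cells, there are multipliers $|g(x,e)|\le1/(1-\eta)$ with*
$$\Big|U(x)-\sum_e\mathsf K(x,e)\,g(x,e)\int U\,d\sigma_e\Big|\le Ch^\nu\|U\|_{C^\nu}\tag{2}$$
*for all $x\notin e_0$ and all functions $U$ on the box of $x$.*

*(b) If the pilot points are i.i.d. from $\xi$, then $\mathbb E\sum_e|\kappa(e)-\xi(e)|\le C\log(2nM)\sqrt{M/n}$.*

No density is required of $\xi$. A product of at most $T$ multipliers is bounded by $4$ in absolute value, which removes the first obstacle.

### 3.3. Policy Evaluation via Stitched Roll-outs

Let $\mathcal T\subset\Theta$ be finite. For each $\theta\in\mathcal T$, we simulate a weighted *stitched roll-out* on recorded transitions. It starts from $\tilde s_0\sim\rho$, $\tilde\theta_0=\theta$ and $W_0=1$. It may die, after which its weight is zero. Write $\tilde x_t=(\tilde s_t,\pi(\tilde s_t,\tilde\theta_t))$. The symbols $\tilde{\mathbb P}_\theta,\tilde{\mathbb E}_\theta$ refer to this simulation with all data held fixed. Without a subscript, $\theta$ is uniform on $\mathcal T$.

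To remove the second obstacle, the real system imitates the stitched roll-outs. The real behavior $\mathsf b_t$ draws its initial parameter uniformly from $\mathcal T$, applies the switching rules $0,\dots,t-1$ below, and keeps its parameter afterwards.

**Algorithm 1.** Let $\ell=\log(2T|\mathcal T|/\delta)$. Let $n$ be the least integer with $n\ge CT^2M(\ell+\log^2(2nM))/\epsilon^2$, for a large constant $C$. For $t=0,\dots,T-1$:

1. Run $n$ episodes of $\mathsf b_t$. Use their pairs $x_t$ as pilot points to obtain a partition, $\kappa_t$ and $\mathsf K_t$.
2. A living stitched roll-out draws a cell $\tilde e_t\sim\mathsf K_t(\tilde x_t,\cdot)$. Put $P_t^\theta(e)=\tilde{\mathbb P}_\theta(\text{alive},\tilde e_t=e)$, and let $P_t$ be its average over $\mathcal T$.
3. Define switching rule $t$. If the real pair $x_t$ lies in a regular cell $e$ with $P_t(e)>0$, draw $\theta'$ from the law of $\tilde\theta_t$ under $\tilde{\mathbb P}(\cdot\mid\text{alive},\tilde e_t=e)$ and continue with $\vartheta(x_t,\theta')$. Otherwise, do not switch.
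4. Run $n$ further episodes of $\mathsf b_t$ and record their transitions $(x_i,r_i,s_i^+)$ at time $t$. Let $n_e$ count those with $x_i\in e$. *Keep* $e$ if $0<P_t(e)\le2\min\{\kappa_t(e),n_e/n\}$. Obtain $g_t$ from Proposition 3.2, taking $\sigma_e$ to be the empirical law of the $x_i\in e$, or any point mass in $e$ if $n_e=0$.
5. The stitched roll-out dies if $\tilde e_t$ is not kept. Otherwise, it picks a transition $i$ in $\tilde e_t$ uniformly and sets
$$\tilde r_t=r_i,\qquad\tilde s_{t+1}=s_i^+,\qquad\tilde\theta_{t+1}=\vartheta(x_i,\tilde\theta_t),\qquad W_{t+1}=W_t\,g_t(\tilde x_t,\tilde e_t).$$

Finally, compute
$$\hat J(\theta)=\tilde{\mathbb E}_\theta\sum_{t<T}\gamma^tW_{t+1}\tilde r_t,\qquad w(\theta)=\tilde{\mathbb P}_\theta(\text{death})+\sum_{t<T}\Big(\ell\sum_{e\text{ kept}}\frac{P_t^\theta(e)}{n_e}\Big)^{1/2},$$
and *certify* every $\theta$ with $w(\theta)\le\epsilon$.

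The analysis uses the algorithm only through the following properties. A *sweep with exponents $(\alpha,\beta)$* runs a predetermined number $\tilde O(\epsilon^{-\alpha}\log(|\mathcal T|/\delta))$ of episodes and satisfies:

- **(S1)** With probability at least $1-\delta$, all certified $\theta$ have $|\hat J(\theta)-J(\theta)|\le C\epsilon$.
- **(S2)** The expected fraction of $\mathcal T$ that is certified is at least $1/8$.
- **(S3)** Each episode has expected return at least $|\mathcal T|^{-1}\sum_{\theta\in\mathcal T}J(\theta)-C\epsilon^\beta$.

**Proposition 3.3.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) Algorithm 1 is a sweep with $\alpha=2+d/\nu$ and $\beta=\min\{1,1/\nu\}$.*

*(b) If $D/2<m<\nu$, there is a fixed-parameter sweep with $\alpha=2+D/(m-D/2)$ and $\beta=1$. Its constants also depend on $m$.*

### 3.4. Sample Complexity and Regret Bounds

By (S2), logarithmically many sweeps certify an exponentially large set. This yields the main result.

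**Theorem 3.4.** *Let Assumptions 2.1 and 2.2 hold with any $\nu>0$, and let $\epsilon,\delta\in(0,1/2]$. After*
$$\tilde O\big(d_\theta^2\,\epsilon^{-2-(d_s+d_a)/\nu}\big)$$
*episodes of length $O(\log(1/\epsilon))$, a switching learner outputs $\hat J$ such that $\sup_\Theta|\hat J-J|\le\epsilon$ with probability at least $1-\delta$. On this event, every maximizer of $\hat J$ is $2\epsilon$-optimal.*

Discarding poor parameters between sweeps also controls the regret.

**Theorem 3.5.** *Let Assumptions 2.1 and 2.2 hold, and let $N$ be given. A switching learner achieves*
$$\mathbb ER_N=\tilde O\Big(d_\theta\,N^{1-\frac{\nu}{2\nu+d+\max\{\nu-1,0\}}}\Big).$$
*If $D/2<m<\nu$, a fixed-parameter learner achieves $\mathbb ER_N=\tilde O\big(d_\theta N^{\frac12+\frac D{4m}}\big)$.*

*Remark 3.6.* These are statistical guarantees. The learners process a net of $\Theta$, so their running time is exponential in $d_\theta$.

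### 3.5. Lower Bounds

**Theorem 3.7.** *Fix $d_s,d_a,\nu,B,\gamma$ and $d_\theta\ge d_a$. In each case below, there are a policy satisfying Assumption 2.2 and a constant $c>0$ with the following property. For every $N$ and every learner of the stated kind, there is a system satisfying Assumption 2.1 on which the parameter recommended after $N$ episodes loses at least $cN^{-1/\alpha}$ with probability at least $1/2$.*

*(a) Switching learners: $\alpha=2+\min\{d_\theta,d\}/\nu$.*

*(b) Return-only learners: $\alpha=2+d_\theta/\nu$.*

*(c) Fixed-parameter learners, if $d_\theta\ge D$: $\alpha=3d_s/(2\nu)$.*

*In cases (a) and (b), the worst-case expected regret is also at least $cN^{1-1/\alpha}$.*

The exponent in (b) is attained by Monte Carlo evaluation on a grid of mesh of order $\epsilon^{1/\nu}$, followed by piecewise polynomial interpolation. Taking the better of this method and Theorem 3.4 gives the minimax rate.

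**Corollary 3.8.** *For fixed dimensions, the minimax sample complexity under Assumptions 2.1 and 2.2 is $\tilde\Theta(\epsilon^{-2-\min\{d_\theta,d\}/\nu})$. For return-only learners, it is $\tilde\Theta(\epsilon^{-2-d_\theta/\nu})$. If $\nu\le1$ and $d_\theta\ge d$, the minimax regret is $\tilde\Theta(N^{(\nu+d)/(2\nu+d)})$.*

By (c), switching is necessary for the optimal sample complexity whenever $d_\theta\ge D$ and $d_s>2d_a+4\nu$.

*Table 1. Bounds on the exponent $\alpha$ of the sample complexity $\epsilon^{-\alpha}$, for $d_\theta\ge D$.*

| Learner | Lower bound | Upper bound |
|---|---|---|
| Return-only | $2+d_\theta/\nu$ | $2+d_\theta/\nu$ |
| Fixed-parameter | $\max\{2+d/\nu,\ 3d_s/(2\nu)\}$ | $2+D/(m-D/2)$ if $D/2<m<\nu$ |
| Switching | $2+d/\nu$ | $2+d/\nu$ |

*Remark 3.9.* A separation persists under the RKHS assumption itself. The Matérn RKHS is the Sobolev space of order $\bar\nu=\nu+(d_s+d_\theta)/2$. Replacing the amplitude $h^\nu$ by $h^{\bar\nu}$ in the proof of (b) puts $V$ in a fixed ball of this space and gives $\alpha=2+d_\theta/\bar\nu$. This exceeds $2+d/\nu$ if $\nu>d/2$ and $d_\theta$ is large.

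## 4. Related Work

The closest work is Lederer et al. (2026), which combines Gaussian process temporal difference learning (Engel et al., 2003) with parameter-dependent value functions (Faccio et al., 2021). We do not use their confidence bound. Its regression inputs contain the successor state that also generates the noise, which raises the double-sampling problem (Baird, 1995). Our weight on a transition never depends on the successor of that transition. Vemula et al. (2019) compare exploration in parameter space and action space, but their guarantees for reinforcement learning concern stationary points.

Rates governed by $d_s+d_a$ are known under other assumptions. Sinclair et al. (2019) treat Lipschitz optimal action-value functions. For smooth Bellman operators, Maran et al. (2024a) obtain the rate $\epsilon^{-2-d/\nu}$ with a simulator, and Maran et al. (2024b) obtain online regret $\tilde O(N^{(\nu+2d)/(2\nu+2d)})$. Hu and Simchi-Levi (2026) determine the minimax regret for Sobolev transition densities. Our setting provides none of these properties. For restricted policy classes, Jia et al. (2023) study agnostic learning, Karimi and Tan (2025) prove computational hardness under linear action values, and Dann et al. (2023) study the evaluation of several policies at once.

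Several ingredients have precedents. Fonteneau et al. (2010) assemble artificial trajectories from a given batch under Lipschitz dynamics. Gordon (1995) showed the stability of averaging interpolation, and Maran et al. (2024a) sample from signed kernels. Lemma A.1 is a version of outlier removal (Dunagan and Vempala, 2004). Changing controllers without changing the current action is known as bumpless transfer (Hanus et al., 1987). Our fixed-parameter sweep exploits a bilinear structure in the sense of Jiang et al. (2017) and Du et al. (2021), with balancing weights like those of Uehara et al. (2020). The elimination scheme follows Even-Dar et al. (2006).

## 5. Conclusion and Outlook

For smooth value functions, temporal structure replaces the number of policy parameters by the state-action dimension in the minimax sample complexity, whenever the latter is smaller. The optimal regret exponent for $\nu>1$ and the exact rate for fixed-parameter learners remain open. An implementation that replaces the net of $\Theta$ by an optimization oracle would be the next step towards practical use.

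## A. Relabelling and Interpolation

*Proof of Proposition 3.1.* At $(s,\theta)$, let $\Phi^\dagger=\Phi^\top(\Phi\Phi^\top)^{-1}$, so that $\|\Phi^\dagger\|\le B$. For $\|u\|\le2\varrho$, the point $\theta+\Phi^\dagger u$ lies in $\Theta^+$. The map $f(u)=\pi(s,\theta+\Phi^\dagger u)$ satisfies
$$\|f'(u)-I\|\le B^3\|u\|\le1/2.$$
Hence $u\mapsto u+a-f(u)$ is a contraction of this ball into itself. Its fixed point satisfies $\|u\|\le2\|a-\pi(s,\theta)\|$. Set $\vartheta=\theta+\Phi^\dagger u$.

The matrix $\Phi^\dagger$ has $\lceil\nu\rceil$ bounded derivatives in $s$, and $\|f'(u)^{-1}\|\le2$. Implicit differentiation gives the derivative bounds. Only operator norms enter, so the bounds do not depend on $d_\theta$. ∎

**Lemma A.1.** *Let $v_1,\dots,v_n\in\mathbb R^q$ have norm at most $R$. Let $\lambda>0$ and $L=2q\log(1+R^2/\lambda)$. There is an index set $\mathcal I$ with $|\mathcal I|\ge n/2$ such that $A=\lambda I+\frac1n\sum_{i\in\mathcal I}v_iv_i^\top$ satisfies $v_i^\top A^{-1}v_i\le L$ for all $i\in\mathcal I$.*

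*Proof.* Start with all indices and delete violating indices one at a time. Each deletion multiplies $\det A$ by $1-v_i^\top A^{-1}v_i/n\le e^{-L/n}$. The determinant stays between $\lambda^q$ and $(\lambda+R^2)^q$, so at most $n/2$ deletions occur. ∎

*Proof of Proposition 3.2.* Let $\psi(x)\in\mathbb R^q$ list the monomials of degree at most $k$. Put $R=\sup_{\mathcal X}\|\psi\|$ and $\lambda=h^{2\nu}$. Take $L\ge1$ from Lemma A.1 and set $\zeta=\eta/(4\sqrt L)$. Write $\|u\|_A^2=u^\top Au$.

In each box, apply Lemma A.1 to the features of the pilot points not yet covered. The next group $G$ consists of all points of the box with $\|\psi(x)\|_{A^{-1}}^2\le L$ that lie in no earlier group. It covers all pilot points indexed by $\mathcal I$. Thus at most $1+\log_2n$ groups per box cover all pilot points, and
$$A\preceq\lambda I+\int\psi\psi^\top d\kappa(\cdot\mid G).\tag{3}$$
Split $G$ into the nonempty preimages, under $A^{-1/2}\psi$, of half-open grid cubes of diameter $\zeta$. This gives at most $(CLT)^q$ cells per group. All uncovered points of $\mathcal X$ form $e_0$. We can therefore take $M=Ch^{-d}(LT)^q\log(2n)$.

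(a) Fix a group, and put
$$y_e=\int\psi\,d\sigma_e,\qquad A'=\lambda I+\sum_e\kappa(e\mid G)y_ey_e^\top.$$
By convexity, $\|y_e\|_{A^{-1}}\le\sqrt L$ and $\|\psi(x)-y_{e(x)}\|_{A^{-1}}\le\zeta$. Minkowski's inequality and (3) give $\|u\|_A\le\|u\|_{A'}+\zeta\|u\|_A$ for all $u$. Hence $A'\succeq A/4$.

For $y=\psi(x)-y_{e(x)}$, define
$$\Lambda(x,e)=\mathbf 1\{e=e(x)\}+\kappa(e\mid G)\,y_e^\top A'^{-1}y.$$
Since $|y_e^\top A'^{-1}y|\le4\sqrt L\zeta=\eta$, we have $|\Lambda|\le\mathsf K/(1-\eta)$. Set $g=\Lambda/\mathsf K$, with $0/0=0$. Furthermore,
$$\psi(x)-\sum_e\Lambda(x,e)y_e=\lambda A'^{-1}y,\qquad\|\lambda A'^{-1}y\|^2\le4\lambda\zeta^2\le h^{2\nu}.$$
By Taylor's theorem, $U$ differs on the box by at most $Ch^\nu\|U\|_{C^\nu}$ from a polynomial $u^\top\psi$ with $\|u\|\le C\|U\|_{C^\nu}$. Together with $\sum_e|\Lambda(x,e)|\le2$, this proves (2).

(b) A regular cell is the intersection of a box with at most $C\log(2n)$ polynomial inequalities of degree at most $2k$. By Sauer's lemma, unions of at most $M$ such sets have shatter coefficient $S(n)\le\exp(CM\log^2(2nM))$. The Vapnik–Chervonenkis inequality (Devroye and Lugosi, 2001, Chapter 3) states that
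$$\mathbb E\sup_E|\kappa(E)-\xi(E)|\le C\sqrt{\log(2S(n))/n}$$
over such a class. Finally, $\sum_e|\kappa(e)-\xi(e)|$ is twice the largest discrepancy on a union of cells. By taking complements, this union can be assumed to exclude $e_0$. ∎

## B. Analysis of the Stitched Roll-outs

If $x$ shares a box with $\tilde x_t$, then $\|a-\pi(s,\tilde\theta_t)\|\le(1+B)h\le\varrho$. Relabelling at $x$ moves the parameter by at most $2B(1+B)h\le1/(2BT)$. By induction, $\|\tilde\theta_t\|\le1+t/(2BT)$. All real and simulated relabellings are therefore defined, and $U_{\tilde\theta_t}$ has $C^\nu$ norm at most $C$ on the box of $\tilde x_t$. Also, $|W_t|\le(1-1/T)^{-T}\le4$.

**Lemma B.1.** *With probability at least $1-\delta$, every $\theta\in\mathcal T$ satisfies $|\hat J(\theta)-J(\theta)|\le C(\epsilon+w(\theta))$.*

*Proof.* Let $Z_t=\tilde{\mathbb E}_\theta[W_tV(\tilde s_t,\tilde\theta_t)]$. Then $Z_0=J(\theta)$ and $\gamma^T|Z_T|\le4\epsilon$. Let $p_t$ be the probability of dying in stage $t$.

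Apply (2) to $U_{\tilde\theta_t}$ at $\tilde x_t$. Cells that are not kept, including $e_0$, contribute at most $4Hp_t$. With $i$ denoting the selected transition, we obtain
$$\big|Z_t-\tilde{\mathbb E}_\theta[W_{t+1}V(s_i,\tilde\theta_{t+1})]\big|\le C(h^\nu+p_t).\tag{4}$$
The expectation in (4) equals $\tilde{\mathbb E}_\theta[W_{t+1}\tilde r_t]+\gamma Z_{t+1}+\sum_{j=1}^nX_{t,j}$, where
$$X_{t,j}=\tilde{\mathbb E}_\theta\Big[\mathbf 1\{i=j\}W_{t+1}\big(V(s_j,\tilde\theta_{t+1})-r_j-\gamma V(s_j^+,\tilde\theta_{t+1})\big)\Big].$$

Condition on all episodes before step 4 of stage $t$ and on the pairs $x_1,\dots,x_n$ recorded in that step. This fixes the joint law of $(i,W_{t+1},\tilde\theta_{t+1})$. Hence $X_{t,j}$ is a function of $s_j^+$ alone, and these variables are independent. They are centered by (1). They vanish outside kept cells and satisfy $|X_{t,j}|\le4HP_t^\theta(e)/n_e$ for $x_j\in e$. Hoeffding's inequality gives
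$$\Big|\sum_jX_{t,j}\Big|\le4H\Big(2\ell\sum_{e\text{ kept}}P_t^\theta(e)/n_e\Big)^{1/2}$$
except with probability $2e^{-\ell}$. Take a union bound over $t$ and $\theta$, multiply (4) by $\gamma^t$, and sum over $t$. ∎

Let $\xi_t$ be the law of the real pair $x_t$ under $\mathsf b_t$. Let $\tilde\xi_t$ be the sub-probability law of $\tilde x_t$ for living roll-outs under $\tilde{\mathbb P}$. Write $\|\cdot\|_t$ for the $\ell^1$ norm over the cells of stage $t$. Let $P_t^\circ$ be $P_t$ restricted to kept cells, and put $\Delta_t=\|P_t^\circ-\xi_t\|_t$.

**Lemma B.2.** *For all $t<T$, we have $\mathbb E\Delta_t\le C(t+1)\log(2nM)\sqrt{M/n}$.*

*Proof.* Put $\hat\xi_t(e)=n_e/n$ and $\xi'=\min\{\kappa_t,\hat\xi_t\}$, taken cell by cell. Since $\mathsf K_t$ is a Markov kernel on cells that preserves $\kappa_t$,
$$\|P_t-\kappa_t\|_t\le\|\tilde\xi_t-\kappa_t\|_t.$$
Setting an entry $P_t(e)>2\xi'(e)$ to zero brings it closer to $\xi'(e)$. Hence $\|P_t^\circ-\xi'\|_t\le\|P_t-\xi'\|_t$. Moreover, $\|\xi'-\xi_t\|_t\le\|\kappa_t-\xi_t\|_t+\|\hat\xi_t-\xi_t\|_t$. The triangle inequality now yields
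$$\Delta_t\le\|\tilde\xi_t-\xi_t\|_t+4\|\kappa_t-\xi_t\|_t+2\|\hat\xi_t-\xi_t\|_t.\tag{5}$$
Proposition 3.2(b) bounds the expectation of the second norm. The third has expectation at most $\sqrt{M/n}$, because step 4 uses fresh episodes. The first vanishes for $t=0$.

To propagate the first norm, let $\mathcal F$ be generated by the episodes before step 4 of stage $t$, the cell labels of the transitions in that step, and the pilot episodes of stage $t+1$. Switching rule $t$ does not use step 4, so those pilot episodes carry no further information about its transitions. Given $\mathcal F$, the transitions are therefore independent. Those labelled $e$ have the law of a real transition conditioned on $x_t\in e$.

For $x_i$ in a kept cell $e$, let $Y_i$ be the law of $(s_i^+,\pi(s_i^+,\vartheta(x_i,\theta')))$, with $\theta'$ drawn as in rule $t$. Let $\Xi_e$ be the law of the real pair $x_{t+1}$ under $\mathsf b_{t+1}$, given $x_t\in e$. By construction,
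$$\tilde\xi_{t+1}=\sum_{e\text{ kept}}\frac{P_t(e)}{n_e}\sum_{i:x_i\in e}Y_i,\qquad\mathbb E[Y_i\mid\mathcal F]=\Xi_e,\qquad\xi_{t+1}=\sum_e\xi_t(e)\Xi_e.\tag{6}$$
Thus $\|\mathbb E[\tilde\xi_{t+1}\mid\mathcal F]-\xi_{t+1}\|_{t+1}\le\Delta_t$. Each $Y_i$ is a probability measure, so summing over the cells $e'$ of stage $t+1$ gives
$$\sum_{e'}\operatorname{Var}\big(\tilde\xi_{t+1}(e')\mid\mathcal F\big)\le\sum_{e\text{ kept}}P_t(e)^2/n_e\le2/n.$$
By Cauchy–Schwarz, $\mathbb E\|\tilde\xi_{t+1}-\xi_{t+1}\|_{t+1}\le\mathbb E\Delta_t+\sqrt{2M/n}$. Induction with (5) completes the proof. ∎

*Proof of Proposition 3.3(a).* The algorithm uses $2Tn=\tilde O(\ell\epsilon^{-2-d/\nu})$ episodes, and Lemma B.1 gives (S1).

For (S2), the average probability of death is $1-\sum_eP_{T-1}^\circ(e)\le\Delta_{T-1}$. Also, $\sum_{e\text{ kept}}P_t(e)/n_e\le2M/n$ in every stage. By Jensen's inequality, Lemma B.2 and the choice of $n$,
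$$\mathbb E\frac1{|\mathcal T|}\sum_\theta w(\theta)\le\mathbb E\Delta_{T-1}+T\sqrt{2\ell M/n}\le\epsilon/2.$$
Markov's inequality gives (S2). The same choice of $n$ ensures $\mathbb E\Delta_t\le\epsilon$ for all $t$.

For (S3), let $\mathcal J_t$ be the return of $\mathsf b_t$. Then $\mathcal J_0$ is the average of $J$ over $\mathcal T$. Let $v_t^-$ and $v_t^+$ be the means of $V(s_t,\cdot)$ at the real parameter before and after rule $t$. Since the switch preserves $a_t$,
$$\mathcal J_{t+1}-\mathcal J_t=\gamma^t(v_t^+-v_t^-).$$
We compare both terms with $\tilde v_t=\tilde{\mathbb E}[\mathbf 1\{\text{alive}\}V(\tilde s_t,\tilde\theta_t)]$.

First, $\tilde v_0=v_0^-$. The identities (6) hold equally for the pair consisting of the next state and parameter. Hence $|\mathbb E\tilde v_t-\mathbb Ev_t^-|\le H\,\mathbb E\Delta_{t-1}$ for $t\ge1$.

Second, fix a kept cell $e$. Given $x_t\in e$, the real value after the switch is $U_{\theta'}(x_t)$. Given $\tilde e_t=e$, the stitched value is $U_{\tilde\theta_t}(\tilde x_t)$. The two parameters have the same conditional law, and both arguments lie in the box of $e$. The conditional means therefore differ by at most $Ch^{\min\{\nu,1\}}$. Since $P_t$ gives mass at most $\Delta_t$ to cells that are not kept,
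$$|v_t^+-\tilde v_t|\le Ch^{\min\{\nu,1\}}+2H\Delta_t.$$
Summing with weights $\gamma^t$ gives $|\mathbb E\mathcal J_t-\mathcal J_0|\le C\epsilon^{\min\{1,1/\nu\}}$. ∎

## C. The Fixed-Parameter Sweep

*Proof of Proposition 3.3(b).*

**Linear structure.** Let $\mathcal H$ be the Sobolev space of order $m$ on the $D$-dimensional box of transitions $z=(x,s^+)$. Since $m>D/2$, it is an RKHS with features $\|\phi(z)\|\le C$. Truncating the Fourier series of a periodic extension gives a subspace $E$ of dimension $q\le C\epsilon^{-D/(m-D/2)}$ with $\operatorname{dist}(\phi(z),E)\le\epsilon$ for all $z$.

Take a smooth $[0,1]$-valued function $\chi$ with $\chi(0)=1$, supported in the ball of radius $\varrho/2$. Put $\chi_\theta(x)=\chi(a-\pi(s,\theta))$ and
$$F_\theta(z)=\chi_\theta(x)\big[V(s,\vartheta(x,\theta))-\gamma V(s^+,\vartheta(x,\theta))\big].$$
Proposition 3.1 gives $\|F_\theta\|_{C^\nu}\le C$. Hence $\|F_\theta\|_{\mathcal H}\le C$, as $m<\nu$. By (1), $\mathbb E[F_\theta(z)\mid x]=\chi_\theta(x)r(x)$ for every $x$.

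A *sample from $\theta$* is the transition of a fresh roll-out at an independent time $t$, chosen with probability $(1-\gamma)\gamma^t$. Let $\mu_\theta$ be its expected feature.

Let $\Pi_\theta$ project onto the closed subspace of those $F\in\mathcal H$ for which $F(s,\pi(s,\theta),s^+)$ has the form $v(s)-\gamma v(s^+)$. For such $F$, telescoping gives
$$\langle F,\mu_\theta\rangle=(1-\gamma)\mathbb E_\rho v(s)=\mathbb E_\rho F(s,\pi(s,\theta),s).$$
Thus $\Pi_\theta\mu_\theta$ is known without executing $\theta$. The function $F_\theta$ lies in this subspace, and $\langle F_\theta,\mu_\theta\rangle=(1-\gamma)J(\theta)$.

**Procedure.** Put $\lambda=\epsilon^2/q$ and take $L$ from Lemma A.1 with $R=\sup\|\phi\|$. Let
$$K=\lceil8(L+1)\log(4q)\rceil,\qquad\ell=\log(2|\mathcal T|/\delta),\qquad n=\lceil\ell/\epsilon^2\rceil.$$
Draw $\theta_1,\dots,\theta_K$ independently and uniformly from $\mathcal T$. For each, collect two batches of $n$ samples, with mean features $\hat\mu_i$ and $\hat\mu_i'$.

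Using only the first batches, choose weights $\mathbf w_\theta\in\mathbb R^K$ subject to
$$\frac1{|\mathcal T|}\sum_\theta\mathbf w_\theta\mathbf w_\theta^\top\preceq\frac2KI,\tag{7}$$
so as to maximize the number of $\theta$ with $\|\Pi_\theta(\mu_\theta-\sum_i\mathbf w_{\theta i}\hat\mu_i)\|\le C_1\epsilon$. Certify $\theta$ if
$$\|\mathbf w_\theta\|\le C_2\quad\text{and}\quad\Big\|\Pi_\theta\Big(\mu_\theta-\sum_i\mathbf w_{\theta i}\hat\mu_i'\Big)\Big\|\le C_2\epsilon.$$
Output $\hat J(\theta)=H\sum_i\mathbf w_{\theta i}\hat r_{\theta i}$, where $\hat r_{\theta i}$ is the mean of $\chi_\theta r$ in the second batch of $\theta_i$. The episode count $2Kn$ and (S3) are as claimed.

**Proof of (S1).** We have
$$(1-\gamma)(J(\theta)-\hat J(\theta))=\Big\langle F_\theta,\Pi_\theta\Big(\mu_\theta-\sum_i\mathbf w_{\theta i}\hat\mu_i'\Big)\Big\rangle+\sum_i\mathbf w_{\theta i}\big(\langle F_\theta,\hat\mu_i'\rangle-\hat r_{\theta i}\big).$$
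Given the $\theta_i$ and the first batches, the last sum is a weighted sum of independent, bounded, centered variables. By Hoeffding's inequality, its absolute value is at most $C\|\mathbf w_\theta\|\sqrt{\ell/n}$ for all $\theta$, with probability at least $1-\delta$. Both terms are then $O(\epsilon)$ for certified $\theta$.

**Proof of (S2).** Constraint (7) implies, for arbitrary $y_i\in\mathcal H$,
$$\frac1{|\mathcal T|}\sum_\theta\Big\|\sum_i\mathbf w_{\theta i}y_i\Big\|^2\le\frac2K\sum_i\|y_i\|^2,\qquad\frac1{|\mathcal T|}\sum_\theta\|\mathbf w_\theta\|^2\le2.\tag{8}$$
Let $v_\theta$ be the projection of $\mu_\theta$ onto $E$. Apply Lemma A.1 to these vectors to obtain $\mathcal I\subset\mathcal T$ and $A$. Put $u_i=v_{\theta_i}\mathbf 1\{\theta_i\in\mathcal I\}$ and $\hat A=\lambda I+\frac1K\sum_iu_iu_i^\top$.

We use the matrix Chernoff bound (Tropp, 2012). For $K$ i.i.d. positive semidefinite $q\times q$ matrices with mean $I$ and norm at most $L+1$, it states that their average dominates $I/2$ except with probability $qe^{-K/(8(L+1))}$. Applied to $A^{-1/2}(\lambda I+u_iu_i^\top)A^{-1/2}$, it gives $\hat A\succeq A/2$ with probability at least $3/4$. By Markov's inequality, also with probability at least $3/4$,
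$$\frac1K\sum_i\big(\|\hat\mu_i-v_{\theta_i}\|^2+\|\hat\mu_i-\hat\mu_i'\|^2\big)\le C\epsilon^2.$$

Assume both events. Consider the weights $\mathbf w_{\theta i}=K^{-1}u_i^\top\hat A^{-1}v_\theta$ for $\theta\in\mathcal I$, and zero otherwise. If $X$ has rows $u_i^\top$, the left side of (7) is at most
$$K^{-2}X\hat A^{-1}A\hat A^{-1}X^\top\preceq2K^{-2}X\hat A^{-1}X^\top\preceq(2/K)I.$$
These weights are therefore feasible. For $\theta\in\mathcal I$,
$$\mu_\theta-\sum_i\mathbf w_{\theta i}\hat\mu_i=(\mu_\theta-v_\theta)+\lambda\hat A^{-1}v_\theta+\sum_i\mathbf w_{\theta i}(v_{\theta_i}-\hat\mu_i).$$
Sum the squared norms over $\mathcal I$ and divide by $|\mathcal T|$. The three terms give at most $\epsilon^2$, $2\lambda q=2\epsilon^2$ and $C\epsilon^2$, the last by (8).

For large $C_1$, the maximized count is thus at least $3|\mathcal T|/8$. Now apply (8) to the maximizing weights with $y_i=\hat\mu_i-\hat\mu_i'$. For large $C_2$, at most $|\mathcal T|/8$ of the counted parameters fail certification. A quarter of $\mathcal T$ is therefore certified with probability at least $1/2$. ∎

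## D. Sample Complexity and Regret Bounds

**Lemma D.1.** *Given a sweep with exponents $(\alpha,\beta)$, all of $\mathcal T$ can be evaluated to accuracy $C\epsilon$, with probability at least $1-\delta$, in $\tilde O(\epsilon^{-\alpha}\log^2(|\mathcal T|/\delta))$ episodes.*

*Proof.* Run up to $R=\lceil8\log(2|\mathcal T|/\delta)\rceil$ sweeps, each on the parameters not yet certified and with failure probability $\delta/(2R)$. By (S2), the expected number left is at most $(7/8)^R|\mathcal T|\le\delta/2$. Markov's inequality and a union bound over (S1) finish the proof. ∎

*Proof of Theorem 3.4.* The ball $\Theta$ has a net $\mathcal T$ of mesh $\epsilon^{1/\min\{\nu,1\}}$ with $\log|\mathcal T|\le Cd_\theta\log(3/\epsilon)$. Passing to a nearest net point changes $J$ by at most $B\epsilon$. Apply Lemma D.1 and Proposition 3.3(a), extend $\hat J$ by nearest neighbors, and rescale $\epsilon$. ∎

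*Proof of Theorem 3.5.* Take a sweep with exponents $(\alpha,\beta)$, and put $\epsilon_*=(d_\theta^2/N)^{1/(1+\alpha-\beta)}$. We show $\mathbb ER_N=\tilde O(N\epsilon_*)$, which is trivial if $\epsilon_*>1/2$.

Start with the net for accuracy $1/N$. For $\epsilon_j=2^{-j}\ge\epsilon_*$, $j=1,2,\dots$, evaluate all active parameters to accuracy $C\epsilon_j$ by Lemma D.1 with $\delta=N^{-2}$. Discard those whose estimate is more than $2C\epsilon_j$ below the best. After the last phase, execute any survivor. Stop when $N$ episodes have been used.

Failed phases contribute $O(1)$ to the expected regret. If the phases before $j$ succeed, the best net point is still active, and all active parameters are $O(\epsilon_j)$-optimal. This event and the length of a sweep are determined before that sweep begins. By (S3), each of its episodes then has conditional expected regret $O(\epsilon_j^\beta)$. Therefore
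$$\mathbb ER_N\le\tilde O\Big(d_\theta^2\sum_j\epsilon_j^{\beta-\alpha}\Big)+CN\epsilon_*=\tilde O(N\epsilon_*).$$
Since $1+\alpha-\beta\ge2$, we have $N\epsilon_*\le d_\theta N^{1-1/(1+\alpha-\beta)}$. Substituting the exponents from Proposition 3.3 gives both claims. ∎

## E. Lower Bounds

In this appendix, constants may depend on $d_\theta$, and $h$ is a small free parameter. In any dimension, $\varphi$ denotes a smooth $[0,1]$-valued function supported in the open unit ball, with $\varphi(0)=1$.

Write $\theta=(\omega,b)$ with $b\in\mathbb R^{d_a}$. Place finitely many small, well-separated balls, called *rooms*, in the interior of $\mathcal S$. Room $j$ has a smooth $[0,1]$-valued cutoff $\chi_j$, equal to one on the room and supported on a slightly larger ball. Let $u$ denote position relative to the center of a room. We use policies
$$\pi(s,\theta)=b+c_0\sum_j\chi_j(s)\,\pi_j(u,\omega)\,\mathbf e_1,$$
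with polynomials $\pi_j$ that are zero unless specified. For small $c_0$, Assumption 2.2 holds and $\|\partial_\theta\pi\|\le2$.

States outside all supports move to an absorbing state $\perp$, which also lies outside them. The only reward is $c_1\chi_{\rm pay}(s)$, earned around a *pay room* that leads to $\perp$. Episodes start at the center of the first room. Transitions lead to centers unless stated otherwise.

In the constructions for (a) and (b), the transition described for room $j$ occurs with probability $\chi_j(s)$, and the system moves to $\perp$ otherwise. Backward recursion through the rooms gives $V=c_1(V^0+h^\nu V^1)$. Here $V^0$ is a fixed smooth function, and the derivatives of $V^1$ of order $l$ are $O(h^{-l})$. Assumption 2.1 therefore holds for a small constant $c_1$.

**Lemma E.1.** *Consider models $0,\dots,K$ in which each episode touches at most one index $i\ge1$. Suppose that the observations in model $i$ differ from those in model $0$ only through one Bernoulli variable in each episode touching $i$. Its mean is in $[1/2,1/2+h^\nu]$ instead of $1/2$. Let $h^\nu\le1/4$, $K\ge4$ and $N\le Kh^{-2\nu}/32$. Then all statistics $Z_i\ge0$ with $\sum_iZ_i\le1$ satisfy $\mathbb E_iZ_i\le1/2$ for some $i$.*

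*Proof.* Let $N_i$ count the episodes touching $i$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4h^{2\nu}\mathbb E_0N_i$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_i\mathbb E_iZ_i\le\frac1K+\sqrt{2h^{2\nu}N/K}\le\frac12.\qquad∎$$

*Proof of Theorem 3.7(a).* Let $j_0=\min\{d_s,d_\theta-d_a\}$. Room $j\in\{1,\dots,j_0\}$ has $\pi_j=\omega_j$ and sends position $u$ to position $u+c_2a_1\mathbf e_j$ relative to room $j+1$. For small $c_2$, every trajectory from the start stays inside these rooms until it reaches room $j_0+1$. In model $i$, that room leads to the pay room with probability
$$1/2+h^\nu\varphi((x-x^i)/h),$$
and otherwise to $\perp$. In model $0$, the probability is $1/2$.

The pair $x$ that $\theta$ produces in room $j_0+1$ is an affine function of $\theta$ of rank $\min\{d_\theta,d\}$. The image of $\Theta$ contains $K\ge ch^{-\min\{d_\theta,d\}}$ points $x^i$ at mutual distance at least $2h$. An episode touches $i$ if its pair lies at distance less than $h$ from $x^i$.

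In model $i$, no behavior earns more than $J^*$, and failing to touch $i$ loses $ch^\nu$. Choose $h^\nu=c'N^{-1/\alpha}$ with $c'$ small. Apply Lemma E.1 with $Z_i$ indicating that the recommendation touches $i$. For the regret bound, apply it with $Z_i=N_i/N$. ∎

*Proof of Theorem 3.7(b).* Choose $K\ge ch^{-d_\theta}$ parameters $\theta^i\in\Theta$ at mutual distance at least $2h$. We build a *lock* from an upper and a lower row of rooms, numbered $0,\dots,d_\theta-d_a+1$. It starts in upper room $0$. Set $\pi_j=\omega_j$ for $1\le j\le d_\theta-d_a$.

Let $a_j^i$ be the action of $\theta^i$ in upper room $j$. In model $i$, each non-final upper room leads to the next upper room with probability $\varphi((a-a_j^i)/(c_3h))$, and otherwise to the next lower room. Non-final lower rooms lead to the next lower room. The final upper and lower rooms lead to the pay room with probabilities $1/2+h^\nu$ and $1/2$, and otherwise to $\perp$.

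Let $\Psi_i(\theta)$ be the probability of staying in the upper row. Then $\Psi_i(\theta^i)=1$. For small $c_3$, it vanishes unless $\|\theta-\theta^i\|<h$. The reward sequence reveals exactly one Bernoulli variable, with mean $1/2+h^\nu\Psi_i(\theta)$. Lemma E.1 now applies as in (a). ∎

*Proof of Theorem 3.7(c).* We hide the lock behind a corridor, such that a fixed parameter can discover the lock in at most one model.

**Candidates.** Let $\omega',\omega''\in\mathbb R^{d_s}$ be the first two blocks of $\omega$. The coordinates of $\omega'$ range over a grid of spacing $C_0\sqrt h$, and those of $\omega''$ over a grid of spacing $C_0h$, both in a small fixed interval around zero. All other coordinates of $\theta$ are zero. Here $C_0$ is large compared with $1/c_0$. This gives $K\ge ch^{-3d_s/2}$ candidates $\theta^i$, with blocks $\omega'^i,\omega''^i$.

Model $i$ contains the lock for $\theta^i$, with both terms $1/2$ removed. Its entry value is $L_i(\theta)=ch^\nu\Psi_i(\theta)$. Define the *tube* of $i$ as $\{x:\|a-\pi(s,\theta^i)\|\le2h\}$. If $L_i(\theta)>0$, all pairs $(s,\pi(s,\theta))$ lie in this tube.

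**Null dynamics.** The corridor consists of rooms $0,\dots,j_1$, and episodes start in room $0$. We define a deterministic successor $\mathsf n(x)$, which is $\perp$ wherever it is not specified.

1. The first $2d_s+1$ rooms *read* the parameter. The first has $\pi_j=0$ and the single grid value $0$. In the others, $\pi_j$ runs through the coordinates of $\omega',\omega''$. If $a$ is within $2h$ of $c_0v\mathbf e_1$ for a grid value $v$ of the current coordinate, this unique value is recorded. Otherwise, the successor is $\perp$. The finitely many records are stored as distinct points of the next room.
2. A complete record is a candidate index $\iota$. It is stored in a *test room* at a position $u_\iota$ within $h$ of $\omega'^\iota$, with distinct positions for distinct indices. There, $\pi_j=\|u-\omega'\|^2$. The successor is position $\omega''^\iota$ in the first check room.
3. *Check room* $l\in\{1,\dots,d_s\}$ has $\pi_j=\omega''_l$. It leads to the same position in the next check room, and the last one leads to $\perp$.

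**Model $i$.** Define $f_i=\chi_j$ on the supports of the reading and test rooms, and $f_i(\perp)=0$. On the support of check room $l$, let
$$f_i(s)=\chi_j(s)\Big(1-\prod_{l'\ge l}\varphi\big((u_{l'}-\omega''^i_{l'})/h\big)\Big).$$
On the support of corridor room $j$, model $i$ follows $\mathsf n$ unless $x$ lies in the tube of $i$ and $f_i(s)\ne f_i(\mathsf n(x))$. In that case, it enters the lock with probability $\gamma^{j_1-j}f_i(s)$ and moves to $\perp$ otherwise. We claim that on this support,
$$V(s,\theta)=\gamma^{j_1+1-j}f_i(s)L_i(\theta).$$
If $L_i(\theta)=0$, both sides of the Bellman equation vanish. Otherwise, $(s,\pi(s,\theta))$ lies in the tube, and each of the two transition rules satisfies the equation by construction. The claim follows from uniqueness of bounded solutions.

Derivatives of $V$ of order $l$ are $O(c_1h^{\nu-l})$, so Assumption 2.1 holds. Moreover, $J^*\ge ch^\nu$, and $J(\theta)=0$ unless $\Psi_i(\theta)>0$.

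**Indistinguishability.** Follow the null trajectory of any fixed $\theta$. If a reading room rejects it, each $f_i$ changes only at that step, and this step lies in no tube. Otherwise, the trajectory has a record $\iota$. Then $\|b\|\le2h$ and $\|\omega'-\omega'^\iota\|\le Ch$. Consider any $i\ne\iota$.

- If $\omega''^i\ne\omega''^\iota$, then $f_i$ changes only on leaving the check room of the last differing coordinate $l$. The action there is within $2h$ of $c_0\omega''^\iota_l\mathbf e_1$. Since $c_0C_0>4$, it lies outside the tube of $i$.
- If $\omega''^i=\omega''^\iota$, then $f_i$ changes only on leaving the test room. There, $\|a\|\le2h+Ch^2\le3h$, whereas $\|\pi(s,\theta^i)\|\ge c_0(C_0\sqrt h-h)^2>5h$. Again, the pair lies outside the tube.

Thus the episode follows the null dynamics in every model except at most one.

Fix the learner's randomness and run it on the null dynamics. Exclude the at most $N$ recorded indices, and the at most one index whose $\Psi_i$ is positive at the recommendation. In every remaining model, the run is identical and the recommendation has return zero. Choosing $h=c'N^{-2/(3d_s)}$ with $c'$ small gives $K\ge2(N+1)$. Averaging over $i$ and the learner's randomness proves the claim. ∎
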